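\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\loss}{loss}

\begin{document}
\title{Priority Node-Weighted Steiner Trees: Ratio $\ln|T|+O(1)$ in Near-Linear Time and in NC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Priority Node-Weighted Steiner Trees in Near-Linear Time}
\institute{}
\maketitle

\begin{abstract}
An instance of the priority node-weighted Steiner tree problem consists of an undirected graph with $n$ vertices and $m$ edges, a source, and a set $T$ of terminals with priorities. The weight of a vertex is nondecreasing in the rate at which it is bought, and each terminal must reach the source through vertices whose rates are at least its priority. For $k$ distinct priorities, the best previous ratio was $2\ln(|T|+1)$, in time $O(n^4k\log n)$ [Darabi Sahneh et al., 2021]. We give a deterministic algorithm with ratio $\min\{\ln|T|+14,\,2\ln(|T|+1)\}$. With unit-cost arithmetic and weight lookups, it runs in $O(m\log^5 n)$ time for every $k$. The coefficient of $\ln|T|$ is optimal unless $\mathrm{P}=\mathrm{NP}$. For any fixed $\delta>0$, a further $O(|T|^{\delta}m\log n)$ time lowers the ratio to $\ln|T|-\ln\ln|T|+O(1)$. For explicitly given integer weights, both ratios are also achieved by a deterministic parallel algorithm with polylogarithmic depth and polynomial work.

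\keywords{priority Steiner tree \and node-weighted Steiner tree \and approximation algorithms \and near-linear time \and parallel algorithms}
\end{abstract}

\section{Introduction}
We study the design of a tree that connects a source to receivers with different quality of service requirements, when the cost lies in the equipment installed at the vertices. The problem combines quality of service multicast routing~\cite{CNS} with the node-weighted Steiner tree (NWST) problem~\cite{KR}. We use the formulation of Darabi Sahneh, Kobourov and Spence~\cite{DKS}.

\begin{definition}[Priority node-weighted Steiner tree (PNWST)]
Let $G=(V,E)$ be an undirected graph with a source $s$ and terminals $T\subseteq V\setminus\{s\}$, and let $P(t)\ge0$ be the priority of $t\in T$. A \emph{PNWST} is a subtree of $G$ containing $T\cup\{s\}$, with a rate $R(v)$ for each of its vertices, such that $R(v)\ge P(t)$ whenever $v$ lies on the tree path from $s$ to $t\in T$.
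\end{definition}

Using $v$ at rate $r$ costs $w(v,r)\ge0$, where $w(v,r)$ is nondecreasing in $r$. The weight of a PNWST is the sum of $w(v,R(v))$ over its vertices. Terminals are often taken to be free at their own priority; we allow this but do not need it.

\begin{problem}[\textsc{Priority NWST}]
Given $G$, $s$, $T$, $P$ and $w$, find a PNWST of least weight.
\end{problem}

Rate-dependent edge weights can be modeled by subdividing the edges, so the edge-weighted \textsc{Priority Steiner Tree} problem is a special case. With a single priority we obtain NWST, which contains set cover. Hence, for every fixed $\delta>0$, ratio $(1-\delta)\ln|T|$ is impossible in polynomial time unless $\mathrm{P}=\mathrm{NP}$~\cite{KR,DS}.

The main theorem of~\cite{DKS} is a $2\ln(|T|+1)$-approximation for \textsc{Priority NWST} in time $O(n^4k\log n)$, where $k$ is the number of distinct priorities. We close the factor of two between these bounds and make the running time nearly linear.

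\paragraph*{Notation.}
The graph $G$ is simple and connected, with $n$ vertices and $m$ edges. Let $\tau=|T|\ge1$, $[\tau]=\{1,\dots,\tau\}$ and $H_j=1+\frac12+\dots+\frac1j$. We put $t_0=s$ and number the terminals so that $P(t_1)\ge\dots\ge P(t_\tau)$. Let $w_i(v)=w(v,P(t_i))$, so that $w_1(v)\ge\dots\ge w_\tau(v)$. The weight of a path includes its ends unless we say otherwise. The volume $\vol(C)$ of a vertex set $C$ is the sum of its degrees, and $\OPT$ is the optimum weight. In sequential running times, an arithmetic operation, a comparison and an evaluation of $w(v,r)$ each take unit time. The weights may be stored in a table with $nk$ entries, which the algorithm need not read in full.

\subsection{Related work}
Klein and Ravi~\cite{KR} introduced spider decompositions and obtained ratio $2\ln|T|$ for NWST. Guha and Khuller~\cite{GK} lowered this to $(1.35+\delta)\ln|T|$, the best published ratio that we know of, and obtained leading constant one for unit weights. Koutsoutis et al.~\cite{KLLY} recently gave an $O(\log n)$-approximation in time $\widetilde O(|T|m)$. They report that this matches the fastest known logarithmic approximation, due to Bateni et al.~\cite{BHL}. Naor et al.~\cite{NPS} reduced online NWST to non-metric facility location, losing a logarithmic factor in the reduction.

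For edge-weighted \textsc{Priority Steiner Tree}, Charikar et al.~\cite{CNS} proved the ratios $2\ln|T|+2$ and $O(k)$. The first was improved in~\cite{DKS} to $\lceil\log_2|T|\rceil+1$, which is also attained there by a parallelizable algorithm. Chuzhoy et al.~\cite{CGNS} proved $\Omega(\log\log n)$ hardness unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log\log n)})$.

For vertex weights and priorities together, the closest work is~\cite{DKS} and its precursor~\cite{DEKKS}. Gholami and Hajiaghayi~\cite{GH} recently obtained an $O(\log h)$-approximation for the more general forest problem with $h$ pairs by rounding a linear program. Their theorem gives polynomial time and does not specify the leading constant.

\subsection{Our results}
Our main result is proved in Section~\ref{sec:main}.

\begin{theorem}\label{thm:main}
\textsc{Priority NWST} has a deterministic algorithm with approximation ratio $\min\{\ln|T|+14,\;2\ln(|T|+1)\}$. With unit-cost arithmetic and weight lookups, its running time is $O(m\log^5n)$ for any number of priorities.
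\end{theorem}

Thus the ratio is never worse than that of~\cite{DKS}, and its leading constant is optimal unless $\mathrm{P}=\mathrm{NP}$. We have not optimized the additive constant. Section~\ref{sec:ext} contains two extensions.

\begin{theorem}\label{thm:trade}
In the same model, for every integer $1\le q\le|T|$, \textsc{Priority NWST} has a deterministic $(\ln(|T|/q)+16)$-approximation with running time $O(m\log^5n+3^qm\log n)$.
\end{theorem}

For $|T|\ge2$ and fixed $0<\delta\le1$, the choice $q=\lceil\delta\log_3|T|\rceil$ gives ratio $\ln|T|-\ln\ln|T|+O(1)$ in time $O(m\log^5n+|T|^\delta m\log n)$. Up to the additive constant, this is the ratio of the greedy algorithm for unweighted set cover~\cite{Slavik}.

\begin{theorem}\label{thm:nc}
Suppose the weights are given as a table of binary integers. Then the ratio of Theorem~\ref{thm:main}, and that of Theorem~\ref{thm:trade} for $q=O(\log n)$, are achieved by deterministic parallel algorithms with polylogarithmic depth and polynomial work.
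\end{theorem}

All three theorems also apply to edge weights. There they lower the coefficient of $\ln|T|$ in the sequential and parallel guarantees of~\cite{DKS} from $1/\ln2\approx1.443$ to $1$.

\section{A $(\ln|T|+14)$-approximation for Priority NWST}\label{sec:main}
A spider that joins two terminals reduces the number of unconnected terminals by only one. This is the source of the factor two in~\cite{KR,DKS}. We still buy only spiders, but we do not bound this loss separately at each step. Instead we show that the losses over the whole execution can be charged to the optimum tree a constant number of times.

Priorities create two obstacles to a fast algorithm. Bought vertices cannot be contracted, since their rates may be too low for later use. Also, each terminal measures distance with its own weights, so one shortest path computation cannot serve them all. We therefore work with a fixed covering problem in which nothing is contracted. We grow a separate ball around each terminal, and keep the overlap of these balls small while they grow.

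\subsection{Algorithm description}
To \emph{buy $v$ at level $i\in[\tau]$} is to pay $w_i(v)$. The level $L(v)$ of a bought vertex is the least level at which it was bought. A \emph{solution} is a set of purchases in which every $t_i$ is joined to $s$ by a path of vertices of level at most $i$.

A PNWST gives a solution of no greater weight: buy $v$ at the least $i$ for which $v$ lies on the $s$--$t_i$ path, if there is one. Conversely, given a solution, assign the key $\max\{L(u),L(v)\}$ to each edge $uv$ between bought vertices and take a minimum spanning forest. Its paths minimize the largest key, so the component of $s$, with rates $R(v)=P(t_{L(v)})$, is a PNWST of no greater weight. This conversion takes $O(m\log n)$ time.

Call $i\in[\tau]$ \emph{linked} if a path of vertices of level at most $i$ joins $t_i$ to some $t_j$ with $j<i$. By induction on $i$, we have a solution once all indices are linked. The parallelizable algorithm of~\cite{DKS} rests on the same observation.

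Fix $\eps=1/(100\lceil\log_2(\tau+1)\rceil)$ and $W=20n^3/\eps$. The following lemma and Lemma~\ref{lem:est} are proved in Section~\ref{sec:time}.

\begin{lemma}\label{lem:scale}
In $O(m\log^2n)$ time we can either find a solution of weight zero, or define weights $w'_i(v)\in[1,W]$, nonincreasing in $i$ and computable in constant time, with the following property. For $\rho\le18n$, every $\rho$-approximate solution for $w'$ is $(1+\eps)\rho$-approximate for $w$.
\end{lemma}

From now on $w_i$ and $\OPT$ refer to these normalized weights, except in the proof of Lemma~\ref{lem:scale}. We use two distances:
\begin{itemize}
\item $d_i(v)$ is the least $w_i$-weight of a $t_i$--$v$ path, not counting $v$;
\item $f_i(v)$ is the least $w_i$-weight of a path from $v$ to $\{t_0,\dots,t_{i-1}\}$.
\end{itemize}
Note that $f_i(v)\in[1,nW]$ and that $f_i(v)$ is nonincreasing in $i$.

\begin{definition}[Star]
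A \emph{star} is a pair $(v,S)$ with $v\in V$ and $\emptyset\ne S\subseteq[\tau]$. Its cost is
\[
c(v,S)=f_{\min S}(v)+\sum_{i\in S}d_i(v).
\]
\end{definition}

Buying the paths in this expression at their respective levels links every index in $S$. Stars are close to the rate spiders of~\cite{DKS} and to the facilities of~\cite{NPS}. We measure a star by $c(v,S)/|S|$, so the terminal to which it connects is not counted. Since $f_{\min S}(v)\ge1$ and $d_i(v)\ge1$ unless $v=t_i$, we always have $c(v,S)\ge|S|$.

The next definition states all that the analysis needs from an algorithm. Let $\mu_z=(1+\eps)^z$.

\begin{definition}[Greedy run]
A \emph{greedy run} starts with $X=[\tau]$ and executes phases $z=1,2,\dots$ until $X$ is empty. In each phase it buys vertices and removes linked indices from $X$. An index $i$ removed in phase $z$ has \emph{price} $y_i=\mu_{z-1}$. For every phase $z$ we require:
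\begin{description}
\item[(G1)] at the end of phase $z$, every star with $S\subseteq X$ has $c(v,S)>\mu_z|S|$;
\item[(G2)] the purchases in phases $1,\dots,z$ cost at most $(1+\eps)^2\sum_{i=1}^{\tau}\min\{y_i,\mu_{z-1}\}$.
\end{description}
\end{definition}

As $c(t_i,\{i\})\le nW$, a greedy run has at most $Z=\lceil\log_{1+\eps}(nW)\rceil=O(\eps^{-1}\log n)$ phases.

The $n\tau$ values $f_j(v)$ are too many to compute, so we use estimates.

\begin{lemma}\label{lem:est}
In $O(\eps^{-1}m\log^4n)$ time we can build a data structure that returns, for any $v$ and $j$, a value $F_j(v)\le(1+\eps)f_j(v)$ in $O(\log n)$ time. On a request $(v,j)$, it makes purchases of cost at most $F_j(v)$, after which a path of vertices of level at most $j$ joins $v$ to $\{t_0,\dots,t_{j-1}\}$. Any $\tau$ requests take $O(\eps^{-1}m\log^4n)$ time in total.
\end{lemma}

The operation $\textsc{Buy}(v,S)$ makes the request $(v,\min S)$, buys the path defining $d_i(v)$ (without $v$) at level $i$ for each $i\in S$, and removes $S$ from $X$. It links every index in $S$ and costs at most
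\[
\hat c(v,S)=F_{\min S}(v)+\sum_{i\in S}d_i(v)\le(1+\eps)\,c(v,S).
\]
For the current threshold $\mu$ and the current set $X$, let
\[
B_i=\{v: d_i(v)+w_i(v)\le\mu\},\qquad S(v,j)=\{i\in X: i\ge j,\ d_i(v)\le\mu\}.
\]
The operation $\textsc{Grow}(i,b)$ runs Dijkstra's algorithm from $t_i$ with weights $w_i$, settling only vertices of the ball $B_i$. It stops when $B_i$ is exhausted, or as soon as the settled set has volume greater than $b$. In the latter case it does not scan the edges of the last settled vertex. It returns the settled set, together with the distances and shortest paths to its vertices.

\begin{algorithm}[ht]
\caption{$\textsc{FastPNWST}(G,s,T,P,w)$}\label{alg:main}
\begin{algorithmic}[1]
\State Normalize the weights, build the estimates $F$, and set $X=[\tau]$
\For{$z=1,2,\dots$ until $X=\emptyset$}
  \State $\mu=\mu_z$
  \For{$b=1,2,4,\dots,2^{\lceil\log_2 (2m)\rceil}$}\label{line:pass}
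    \State $C_i=\textsc{Grow}(i,b)$ for every $i\in X$
    \For{$v\in V$}
      \State $I=\{i\in X: v\in C_i\}$
      \State \textbf{if} $|I|>2/\eps$ \textbf{then} $\textsc{Buy}(v,I\setminus\{\min I\})$\label{line:thin}
    \EndFor
  \EndFor
  \For{$v\in V$}\label{line:scan}
    \State Find the least $j\in S(v,1)$ with $\hat c(v,S(v,j))\le(1+\eps)\mu|S(v,j)|$\label{line:find}
    \State \textbf{if} $j$ exists \textbf{then} $\textsc{Buy}(v,S(v,j))$\label{line:buy}
  \EndFor
\EndFor
\State \Return the PNWST obtained from the purchases
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} has two steps in each phase. The loop in line~\ref{line:pass} computes the balls under a doubling volume budget and buys a star wherever too many of them meet. The loop in line~\ref{line:scan} then eliminates the remaining stars of low cost.

\subsection{Analysis of Algorithm~\ref{alg:main}}
Call a pair $(v,j)$ \emph{cheap} if
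\[
f_j(v)\le\sum_{i\in S(v,j)}(\mu-d_i(v)).
\]
In that case $S(v,j)\neq\emptyset$ and $c(v,S(v,j))\le\mu|S(v,j)|$. Within a phase the right-hand side can only decrease, so a pair that is not cheap does not become cheap.

\begin{lemma}\label{lem:cheap}
If a star $(v,S)$ with $S\subseteq X$ has $c(v,S)\le\mu|S|$, then $(v,j)$ is cheap for some $j\in S$ with $d_j(v)\le\mu$.
\end{lemma}
\begin{proof}
We have $0<f_{\min S}(v)\le\sum_{i\in S}(\mu-d_i(v))$, so some term is nonnegative. Let $j$ be the least index of such a term. All nonnegative terms have their index in $S(v,j)$, and $f_j(v)\le f_{\min S}(v)$. \qed
\end{proof}

\begin{lemma}\label{lem:run}
Algorithm~\ref{alg:main} performs a greedy run.
\end{lemma}
\begin{proof}
In line~\ref{line:thin}, let $S=I\setminus\{\min I\}$, so that $|S|\ge2/\eps$. Since $v\in B_{\min I}$ and $w_{\min S}\le w_{\min I}$, we have $f_{\min S}(v)\le\mu$. Therefore $\hat c(v,S)\le2\mu+\mu|S|\le(1+\eps)\mu|S|$. The same bound holds in line~\ref{line:buy} by the choice of $j$. Thus each removed index $i$ accounts for a cost of at most $(1+\eps)^2y_i$, which gives (G2).

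Suppose (G1) fails. By Lemma~\ref{lem:cheap}, at the end of the phase there is a cheap pair $(v,j)$ with $j\in S(v,1)$. This was also true when line~\ref{line:find} was executed for $v$, so $j$ satisfied the condition in that line. The algorithm then chose some $j'\le j$ and removed $S(v,j')$, which contains $j$. This contradicts $j\in X$. \qed
\end{proof}

We now bound the prices of an arbitrary greedy run. Every star satisfies
\begin{equation}\label{eq:adm}
c(v,S)\ge|S|\min_{i\in S}y_i.
\end{equation}
Indeed, let $z$ be the first phase in which an index of $S$ is removed. If $z>1$, apply (G1) to phase $z-1$. If $z=1$, use $c(v,S)\ge|S|$.

Fix an optimum solution that is a tree, with levels $L^*$, and let $\omega(v)=w_{L^*(v)}(v)$. We may assume that the tree is the union of its $s$--$t_i$ paths. For $0\le i\le\tau$, attach a new leaf $x_i$ of weight $\omega(x_i)=0$ to $t_i$. The resulting tree $\cT$ has total weight $\OPT$, and its leaves are exactly $x_0,\dots,x_\tau$. All weights in $\cT$ are measured by $\omega$.

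For $\lambda>0$, let $N(\lambda)=|\{i\in[\tau]:y_i\ge\lambda\}|$. Let $\cT_\lambda$ be the smallest subtree of $\cT$ containing $x_0$ and all $x_i$ with $y_i\ge\lambda$.

\begin{definition}[Spider]
A \emph{spider} in $\cT_\lambda$ consists of a non-leaf vertex $h$ and paths, called \emph{legs}, from $h$ to leaves of $\cT_\lambda$ in distinct components of $\cT_\lambda-h$. Its weight is the total weight of its vertices.
\end{definition}

\begin{lemma}\label{lem:spider}
A spider in $\cT_\lambda$ with $D$ legs has weight at least $(D-1)\lambda$.
\end{lemma}
\begin{proof}
We may assume $D\ge2$. Let $i_0$ be the least index of a leaf of the spider, and let $S$ be the set of the other indices. For $i\in S$, every vertex of the $t_{i_0}$--$t_i$ path in $\cT$ lies on the $s$--$t_{i_0}$ path or the $s$--$t_i$ path. It therefore has level at most $i$, so $w_i\le\omega$ along this path, which passes through $h$. Hence $d_i(h)$ is at most the weight of the leg to $x_i$ without $h$, and $f_{\min S}(h)$ is at most the weight of the leg to $x_{i_0}$ with $h$. So the spider weighs at least $c(h,S)$, and \eqref{eq:adm} applies. \qed
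\end{proof}

The decomposition of Klein and Ravi~\cite{KR} gives a first bound.

\begin{lemma}\label{lem:two}
If $N(\lambda)\ge1$, then $\lambda(N(\lambda)+1)\le2\,\OPT$.
\end{lemma}
\begin{proof}
Root $\cT_\lambda$ at $s$ and mark its $N(\lambda)+1$ leaves. Take a deepest vertex $h$ with at least two marked leaves below it. The paths to these leaves form a spider. If no other marked leaf remains, stop. If exactly one remains, add the path to it as a leg and stop. Otherwise delete the subtree of $h$ and repeat. The resulting spiders are disjoint, contain all marked leaves, and have at least two legs each. By Lemma~\ref{lem:spider}, each weighs at least $\lambda/2$ per leg. \qed
\end{proof}

To remove the factor two, we let the spiders overlap and account for the overlap separately.

\begin{definition}[Segments and loss]
A \emph{branch vertex} of $\cT_\lambda$ is a vertex of degree at least three. The leaves and branch vertices divide $\cT_\lambda$ into paths called \emph{segments}. Let $g(\sigma)$ be the weight of the interior of a segment $\sigma$. A segment is \emph{inner} if both its ends are branch vertices. For an inner segment $\sigma$, let $\alpha(\sigma)$ be the least weight of a path in $\cT_\lambda$ from an end of $\sigma$ to a leaf that uses no edge of $\sigma$. Define
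\[
\loss_\lambda(\sigma)=\min\bigl\{\alpha(\sigma),\ \max\{\lambda-g(\sigma),0\}\bigr\},
\]
and let $\loss(\lambda)$ be the sum of these values over the inner segments of $\cT_\lambda$.
\end{definition}

\begin{lemma}\label{lem:one}
For every $\lambda>0$, we have $\lambda N(\lambda)\le\OPT+\loss(\lambda)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:two} we may assume $N(\lambda)\ge2$, so every segment has a branch vertex as an end. Assign each segment that is not inner to that end, and put $\alpha(\sigma)=\loss_\lambda(\sigma)=0$ for it. Assign each inner segment to the end opposite to the start of the path defining $\alpha(\sigma)$.

Let $A_h$ be the set of segments assigned to a branch vertex $h$. Each $\sigma\in A_h$ extends to a leg from $h$ whose weight without $h$ is $g(\sigma)+\alpha(\sigma)$. Apply Lemma~\ref{lem:spider} to the legs for which this weight is less than $\lambda$, and add $\lambda$ to both sides for each other leg. We obtain
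\begin{align*}
(|A_h|-1)\lambda&\le\omega(h)+\sum_{\sigma\in A_h}\min\{g(\sigma)+\alpha(\sigma),\lambda\}\\
&\le\omega(h)+\sum_{\sigma\in A_h}\bigl(g(\sigma)+\loss_\lambda(\sigma)\bigr).
\end{align*}
If there are $p$ branch vertices, then there are $p+N(\lambda)$ segments, so the left-hand sides sum to $\lambda N(\lambda)$. The branch vertices and segment interiors are disjoint, so their weights sum to at most $\OPT$. \qed
\end{proof}

The next lemma is the main step. Its proof gives each branching point a private path to a leaf, a device familiar from work on restricted Steiner trees~\cite{Zel,BD}. We choose these paths by price, so that one choice serves every $\lambda$.

\begin{lemma}\label{lem:loss}
$\displaystyle\int_0^\infty\loss(\lambda)\,\frac{d\lambda}{\lambda}\le(5+5\ln2+4\ln3)\,\OPT<12.87\,\OPT$.
\end{lemma}
\begin{proof}
Root $\cT$ at $x_0$, and rank the indices in $[\tau]$ by price, breaking ties in a fixed way. For $v\ne x_0$, let the \emph{owner} $o(v)$ be the highest-ranked $i$ such that $x_i$ is in the subtree of $v$. The vertices owned by $i$ form a downward path $Q_i$ ending at $x_i$. If $\ell_i$ is its weight, then $\sum_i\ell_i=\OPT$.

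A \emph{fork} is a vertex $h$ of $\cT$ with at least two children. Let $o'(h)$ be the second highest among the owners of its children. Then $h$ is a branch vertex of $\cT_\lambda$ exactly when $y_{o'(h)}\ge\lambda$. The path $Q_{o'(h)}$ starts at a child of $h$, so $o'$ is injective, and the path from $h$ to $x_{o'(h)}$ has weight $a_h=\omega(h)+\ell_{o'(h)}$. It follows that
\begin{equation}\label{eq:forks}
\sum_{h\text{ fork}}a_h\le2\,\OPT.
\end{equation}

Consider an inner segment $\sigma$ of $\cT_\lambda$, with upper end $h$ and lower end $h'$. Call it \emph{straight} if $o(h)=o(h')$, and \emph{turning} otherwise. The paths from $h'$ down to $x_{o'(h')}$ and $x_{o(h')}$ lie in $\cT_\lambda$ and form a spider. By the definition of $\alpha$ and Lemma~\ref{lem:spider},
\begin{equation}\label{eq:any}
\alpha(\sigma)\le\min\{a_{h'},\ell_{o(h')}\},\qquad \lambda\le a_{h'}+\ell_{o(h')}.
\end{equation}
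If $\sigma$ is straight, then the path from $h$ to $x_{o'(h)}$ uses no edge of $\sigma$. Considering this path, and the spider with leaves $x_{o'(h)}$ and $x_{o'(h')}$, we get
\begin{equation}\label{eq:straight}
\alpha(\sigma)\le a_h,\qquad \lambda\le a_h+g(\sigma)+a_{h'}.
\end{equation}
We divide the pairs $(\lambda,\sigma)$ with positive loss into three cases. We use the identity $\int_0^{2a}\min\{a,\lambda\}\,d\lambda/\lambda=(1+\ln2)a$.

\smallskip\noindent
\emph{Case 1: $\lambda\le2a_{h'}$, or $\sigma$ is straight and $\lambda\le2a_h$.}
Charge the loss to $v=h'$ if the first condition holds, and to $v=h$ otherwise. The charge is at most $\min\{a_v,\lambda\}$. For each $\lambda$, a fork is the lower end of at most one segment and the upper end of at most one straight segment. So $v$ receives at most $2(1+\ln2)a_v$ in the integral. By \eqref{eq:forks}, this case contributes at most $4(1+\ln2)\,\OPT$.

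\smallskip\noindent
\emph{Case 2: $\sigma$ is turning and $\lambda>2a_{h'}$.}
Let $i=o(h')$. By \eqref{eq:any}, we have $\lambda<2\ell_i$, and the loss is at most $\min\{\ell_i,\lambda\}$. The segment contains the edge from the top of $Q_i$ to its parent, so for each $\lambda$ and $i$ there is at most one such segment. This case contributes at most $(1+\ln2)\,\OPT$.

\smallskip\noindent
\emph{Case 3: $\sigma$ is straight and $\lambda>2\max\{a_h,a_{h'}\}$.}
Let $v$ be the end with the smaller value of $y_{o'(v)}$, taking the upper end in a tie, and let $u$ be the other end. The loss is at most $a_v$. Since it is positive, $g(\sigma)<\lambda$, and so $g(\sigma)+a_v<3\lambda/2$. On the other hand, \eqref{eq:straight} and $a_u<\lambda/2$ give $g(\sigma)+a_v>\lambda/2$. Thus
\[
\tfrac23\,(g(\sigma)+a_v)<\lambda<2\,(g(\sigma)+a_v).
\]
The value $g(\sigma)$ depends only on $u$ and $v$. A fixed pair $(v,u)$ therefore contributes at most $a_v\ln3$ to the integral.

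Any fork $u'$ strictly between $v$ and $u$ has $y_{o'(u')}<\lambda\le y_{o'(v)}$. So $u$ is the nearest fork above or below $v$ on $Q_{o(v)}$ with $y_{o'(u)}\ge y_{o'(v)}$. Over all $\lambda$, each $v$ thus has at most two partners $u$. By \eqref{eq:forks}, this case contributes at most $4\ln3\cdot\OPT$.

\smallskip
Adding the three cases proves the lemma. \qed
\end{proof}

\begin{corollary}\label{cor:prices}
The prices of a greedy run satisfy $y_i\le\OPT$ and $\sum_iy_i\le(2\ln(\tau+1)-0.38)\,\OPT$. Moreover, for every $\Lambda\ge\OPT/\tau$,
\[
\sum_{i=1}^\tau\min\{y_i,\Lambda\}\le\Bigl(\ln\frac{\tau\Lambda}{\OPT}+13.87\Bigr)\OPT.
\]
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:two}, the $j$th largest price is at most $2\,\OPT/(j+1)$. Since $H_p-\ln p$ decreases in $p$, we have $H_{\tau+1}-1\le\ln(\tau+1)+\frac12-\ln2$. This gives the first two claims.

The last sum equals $\int_0^\Lambda N(\lambda)\,d\lambda$. The range $\lambda\le\OPT/\tau$ contributes at most $\OPT$. By Lemmas~\ref{lem:one} and~\ref{lem:loss}, the remaining range contributes at most $(\ln(\tau\Lambda/\OPT)+12.87)\,\OPT$. \qed
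\end{proof}

\begin{proof}[Theorem~\ref{thm:main}]
Let $\rho_0=\min\{\ln\tau+13.87,\ 2\ln(\tau+1)-0.38\}$. By (G2) and Corollary~\ref{cor:prices} with $\Lambda=\OPT$, a greedy run costs at most $(1+\eps)^2\rho_0\,\OPT$. By Lemma~\ref{lem:scale}, its ratio for the original weights is at most $(1+\eps)^3\rho_0$. Our choice of $\eps$ ensures that
\begin{equation}\label{eq:eps}
(1+\eps)^3\rho\le\rho+8\eps\ln(\tau+1)\le\rho+0.06\qquad\text{for }0\le\rho\le2\ln(\tau+1).
\end{equation}
Together with Lemma~\ref{lem:run}, this proves the ratio. The running time is given by Lemma~\ref{lem:time} below. \qed
\end{proof}

\subsection{Running time of Algorithm~\ref{alg:main}}\label{sec:time}

\begin{proof}[Lemma~\ref{lem:scale}]
For a number $x$, buy each vertex $v$ at the least level $i$ with $w_i(v)\le x$, if there is one. Call $x$ \emph{feasible} if this gives a solution. Feasibility is monotone in $x$. It can be tested in $O(m\log n)$ time by a binary search at each vertex and a minimum spanning forest computation. Let $\beta$ be the least feasible number among the values $w_i(v)$. The largest weight paid in an optimum solution is feasible, so $\beta\le\OPT\le n\beta$.

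The candidates for $\beta$ form $n$ sorted lists, which we search by the standard weighted median method. Keep an interval of remaining candidates in each list, and test the median $x$ of the medians of these intervals, weighted by their lengths. If $x$ is feasible, record it and discard all candidates that are at least $x$. Otherwise discard all that are at most $x$. Each test discards at least a quarter of the candidates, so $O(\log n)$ tests find $\beta$.

If $\beta=0$, we have a solution of weight zero. Otherwise let $\kappa=n/(\eps\beta)$ and $w'_i(v)=\min\{W,1+\kappa w_i(v)\}$. The new optimum satisfies
\[
\OPT'\le n+\kappa\,\OPT\le(1+\eps)\kappa\,\OPT\le(1+\eps)n^2/\eps.
\]
For $\rho\le18n$ we get $\rho\,\OPT'<W$, so a $\rho$-approximate solution uses no weight equal to $W$. Its original weight is therefore at most $\rho\,\OPT'/\kappa\le(1+\eps)\rho\,\OPT$. \qed
\end{proof}

For Lemma~\ref{lem:est} we adapt the divide-and-conquer method for offline incremental shortest paths of G\'orkiewicz and Karczmarz~\cite{GKa} and McCauley et al.~\cite{MMNNS}. We give the proof because our weights may change $nk$ times in total, and we cannot afford to list the changes.

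\begin{proof}[Lemma~\ref{lem:est}]
Let $\eta=\eps/(2\lceil\log_2(\tau+1)\rceil)$. Each vertex $v$ stores \emph{labels} $(v,j)$ for some indices $j$ in a search tree. Each label has a value, and $F_j(v)$ is the value of the label of $v$ with the largest index at most $j$. We first use Dijkstra's algorithm to create all labels with indices $1$ and $\tau$, with the exact values $f_1(v)$ and $f_\tau(v)$.

We then recurse on intervals $(a,b)$, starting with $(1,\tau)$ and the vertex set $V$. A call receives a set of vertices that have labels at $a$ and $b$, and returns at once if $b-a\le1$. A received vertex is \emph{open} if $F_a(v)>(1+\eta)F_b(v)$; all other vertices of $G$ are \emph{closed}. Let $j=\lfloor(a+b)/2\rfloor$. For open $v$, let $\phi(v)$ be the least of the following quantities:
\begin{itemize}
\item the $w_j$-weight of a path of open vertices from $v$ to $\{t_0,\dots,t_{j-1}\}$;
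\item $F_j(u)$ plus the $w_j$-weight of a path of open vertices from $v$ to a neighbor of $u$, where $u$ is closed.
\end{itemize}
One run of Dijkstra's algorithm finds all $\phi(v)$ and scans only edges at open vertices. For each open $v$, create the label $(v,j)$ with value
\[
\max\{F_b(v),\ \min\{\phi(v),F_a(v)\}\}.
\]
Then pass the open vertices to the calls $(a,j)$ and $(j,b)$.

\emph{Accuracy.}
Give the first call depth $0$. We show by induction that a call of depth $p$ yields $F_j\le(1+\eta)^{p+1}f_j$ on all of $V$. A closed vertex $u$ was first closed in this call or an ancestor, say $(a',b')$. It has no label strictly between $a'$ and $b'$, so
\[
F_j(u)=F_{a'}(u)\le(1+\eta)F_{b'}(u)\le(1+\eta)^{p+1}f_{b'}(u)\le(1+\eta)^{p+1}f_j(u).
\]
For open $v$, follow the path defining $f_j(v)$ to its first closed vertex, or to its end if there is none. This shows $\phi(v)\le(1+\eta)^{p+1}f_j(v)$. Also $F_b(v)\le(1+\eta)^pf_b(v)\le(1+\eta)^pf_j(v)$, which completes the induction. Since $p+1\le\lceil\log_2(\tau+1)\rceil$, the total error factor is at most $e^{\eps/2}\le1+\eps$.

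\emph{Time.}
The label values of a vertex are nonincreasing in the index and lie in $[1,nW]$. The intervals of one depth have disjoint interiors, so a vertex is open in at most $\log_{1+\eta}(nW)=O(\eps^{-1}\log^2n)$ calls per depth. There are $O(\log n)$ depths, and each call in which $v$ is open spends $O(\deg(v)\log n)$ time on it. The total is $O(\eps^{-1}m\log^4n)$.

\emph{Requests.}
If $F_a(v)<\phi(v)$, the label $(v,j)$ just points to $(v,a)$. Otherwise it records the purchase of $v$ at level $j$, and points to the label defining $F_j(u)$, where $u$ is the next vertex on the route found for $\phi(v)$, if any. The initial labels record purchases and point along shortest paths in the same way. Every pointer goes to a smaller index, or to a vertex settled earlier in the same run of Dijkstra's algorithm. By induction, the purchases along the pointers from $(v,j)$ cost at most $\min\{\phi(v),F_a(v)\}$, or $f_j(v)$ for an initial label, and hence at most the value of the label. They form a walk from $v$ to $\{t_0,\dots,t_{j-1}\}$ with levels at most $j$.

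A request $(v,j)$ follows the pointers from the label defining $F_j(v)$ and makes the recorded purchases. It stops early if it meets a label visited by an earlier request, since the rest of the walk is then already bought. Each label is thus traversed at most once. \qed
\end{proof}

\begin{lemma}\label{lem:time}
Algorithm~\ref{alg:main} runs in $O(m\log^5n)$ time.
\end{lemma}
\begin{proof}
Fix a phase, and call an iteration of line~\ref{line:pass} a \emph{pass}. The operation $\textsc{Grow}(i,b)$ takes $O((1+\min\{b,\vol(B_i)\})\log n)$ time, and its output satisfies $\vol(C_i)\ge\min\{b,\vol(B_i)\}$. At the end of a pass, line~\ref{line:thin} has ensured that each vertex lies in at most $2/\eps$ of the sets $C_i$ with $i\in X$. Hence
\begin{equation}\label{eq:vol}
\sum_{i\in X}\min\{b,\vol(B_i)\}\le\sum_{i\in X}\vol(C_i)\le4m/\eps.
\end{equation}
Doubling $b$ at most doubles the left-hand side. So the searches of the next pass take $O(\eps^{-1}m\log n)$ time, and the same bound clearly holds for $b=1$. The sets $I$ are obtained by listing the members of each $C_i$.

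After the last pass we have $C_i=B_i$ for all $i\in X$. Now $d_i(v)\le\mu$ holds only if $v=t_i$ or $v$ has a neighbor in $B_i$. By \eqref{eq:vol}, there are $O(m/\eps)$ such pairs $(i,v)$ with $i\in X$. Scanning the edges at the balls lists them, with their distances and paths. For each $v$, line~\ref{line:find} discards the indices no longer in $X$, sorts the others, and uses suffix sums and one query to $F$ per index. This takes $O(\eps^{-1}m\log n)$ time in total.

The path bought for an index $i$ lies in $C_i$ and is traced only when $i$ leaves $X$, so the search pays for tracing it. There are at most $\tau$ requests to the structure of Lemma~\ref{lem:est} in the whole run.

Apart from these requests, a phase takes $O(\eps^{-1}m\log^2n)$ time, and there are $O(\eps^{-1}\log n)$ phases. Adding the bounds of Lemmas~\ref{lem:scale} and~\ref{lem:est} and using $\eps^{-1}=O(\log n)$ proves the lemma. \qed
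\end{proof}

\section{Priority NWST: Two extensions}\label{sec:ext}

\subsection{Connecting the last terminals optimally}
The terminals that a greedy run links last have the highest prices. We can instead connect them exactly, as Cygan et al.~\cite{CKW} do for set cover. For this we add levels to the dynamic program of Dreyfus and Wagner~\cite{DW}.

\begin{lemma}\label{lem:dp}
All indices of a nonempty set $X\subseteq[\tau]$ with $|X|\le q$ can be linked at cost at most $\OPT$ in $O(3^qm\log n)$ time.
\end{lemma}
\begin{proof}
For $\emptyset\ne S\subseteq X$ and $v\in V$, let $\Phi(S,v)$ be the least value derivable from $\Phi(\{i\},t_i)=0$ by the rules
\begin{align*}
\Phi(S,v)&\le\Phi(S',v)+\Phi(S\setminus S',v)&&(\emptyset\ne S'\subsetneq S),\\
\Phi(S,v)&\le\Phi(S,u)+w_{\min S}(u)&&(uv\in E).
\end{align*}
Process the sets by increasing size, applying the first rule and then one shortest path computation for the second. This takes $O(3^qn+2^qm\log n)$ time.

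Read each use of the second rule as the purchase of $u$ at level $\min S$. By induction, a derivation of $\Phi(S,v)$ gives, for each $i\in S$, a walk from $t_i$ to $v$ whose vertices other than the last have level at most $i$. So $X$ can be linked at cost $\Phi(X,s)+w_{\min X}(s)$.

Root the optimum tree at $s$, and let $X_v$ consist of those $i\in X$ with $t_i$ in the subtree of $v$. If $X_v\ne\emptyset$, then $w_{\min X_v}(v)\le\omega(v)$. By induction from the leaves, $\Phi(X_v,v)+w_{\min X_v}(v)$ is at most the weight of the subtree of $v$. Taking $v=s$ proves the bound. \qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:trade}]
If $q=\tau$, use Lemma~\ref{lem:dp} alone. Otherwise stop the greedy run after the first phase $z$ that leaves $|X|\le q$, and apply Lemma~\ref{lem:dp} to any remaining indices. More than $q$ indices were present at the start of phase $z$. So the prices of the full run satisfy $N(\mu_{z-1})>q$, and Lemma~\ref{lem:two} gives $\mu_{z-1}\le2\,\OPT/q$.

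By (G2) and Corollary~\ref{cor:prices} with $\Lambda=2\,\OPT/q$, the first $z$ phases cost at most $(1+\eps)^2\rho_1\OPT$, where
\[
\rho_1=\min\{\ln(2\tau/q)+13.87,\ 2\ln(\tau+1)\}.
\]
By Lemma~\ref{lem:scale} and \eqref{eq:eps}, the ratio for the original weights is at most $\rho_1+0.06+(1+\eps)\le\ln(\tau/q)+16$. Lemmas~\ref{lem:time} and~\ref{lem:dp} give the running time. \qed
\end{proof}

\subsection{A parallel algorithm}
The costs of the stars never change, so they can be computed in advance. We obtain a greedy run by adapting the parallel set cover method of Berger, Rompel and Shor~\cite{BRS}, derandomized by pairwise independence as in~\cite{Luby}.

The \emph{load} of $i\in X$ is the number of cheap pairs $(v,j)$ with $i\in S(v,j)$. Loads are at most $n\tau$ and do not increase within a phase. Algorithm~\ref{alg:par} divides each phase into \emph{stages}, one for each value of $\Delta$. During stage $\Delta$ all loads are at most $\Delta$, and at its end they are at most $\Delta/2$. Let $J=Z(1+\lceil\log_2(n\tau)\rceil)$, and let $\theta$ be the largest power of $1/2$ that is at most $\eps/(3JH_\tau)$. Then $1/\theta$ is polylogarithmic in $n$.

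For a family $\mathcal A$ of cheap pairs, define its union and its excess by
\[
U=\bigcup_{(v,j)\in\mathcal A}S(v,j),\qquad \xi=\sum_{(v,j)\in\mathcal A}|S(v,j)|-|U|.
\]

\begin{algorithm}[ht]
\caption{$\textsc{ParallelPNWST}(G,s,T,P,w)$}\label{alg:par}
\begin{algorithmic}[1]
\State Normalize the weights, compute all $d_i(v)$ and $f_i(v)$, and set $X=[\tau]$
\For{$z=1,2,\dots$ until $X=\emptyset$}
  \State $\mu=\mu_z$
  \For{$\Delta=2^{\lceil\log_2(n\tau)\rceil},\dots,4,2,1$}
    \While{$Y=\{i\in X: i\text{ has load greater than }\Delta/2\}$ is nonempty}
      \State Choose $\mathcal A$ as in Lemma~\ref{lem:round}
      \State Buy the stars $(v,S(v,j))$ for $(v,j)\in\mathcal A$, and set $X=X\setminus U$
    \EndWhile
  \EndFor
\EndFor
\State \Return the PNWST obtained from the purchases
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:round}
In each iteration of the while loop, we can find, with polylogarithmic depth and polynomial work, a family $\mathcal A$ of cheap pairs such that
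\begin{equation}\label{eq:round}
\frac{|U\cap Y|}{|Y|}\ge\frac\theta6+\frac{\xi}{3\theta|X|}.
\end{equation}
\end{lemma}
\begin{proof}
Select the cheap pairs pairwise independently, each with probability $p=\theta/\Delta$. Suppose $i\in X$ has load $D\le\Delta$ and lies in $K_i$ of the selected sets. Then $\mathbb E\binom{K_i}2\le(Dp)^2/2\le\theta^2/2$. Since $\xi\le\sum_i\binom{K_i}2$, we get $\mathbb E\,\xi\le\theta^2|X|/2$. For $i\in Y$ we have $\theta/2<Dp\le\theta$, so
\[
\Pr[i\in U]\ge Dp-(Dp)^2/2\ge\theta/3.
\]
Thus \eqref{eq:round} holds in expectation, and hence at some sample point. Affine functions over a field whose size is the least power of two that is at least $\max\{n\tau,1/p\}$ give a sample space of polynomial size. We test all its points in parallel. \qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:nc}]
Within a stage, $Y$ only shrinks, and by \eqref{eq:round} each iteration removes at least a $\theta/6$ fraction of it. So a stage has $O(\theta^{-1}\log n)$ iterations. After the stage $\Delta=1$ all loads are zero, so no pair is cheap, and Lemma~\ref{lem:cheap} gives (G1). In particular, there are at most $J$ stages in total.

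To prove (G2), fix $z$ and let $M=\sum_i\min\{y_i,\mu_{z-1}\}$. An iteration costs at most $\mu(|U|+\xi)$. The terms $\mu|U|$ of the first $z$ phases sum to at most $(1+\eps)M$. Throughout these phases we have $\mu|X|\le(1+\eps)M$, so \eqref{eq:round} gives
\[
\mu\xi\le3\theta(1+\eps)M\,\frac{|U\cap Y|}{|Y|}.
\]
The fractions $|U\cap Y|/|Y|$ of one stage sum to at most $H_\tau$. Hence the terms $\mu\xi$ sum to at most $3\theta JH_\tau(1+\eps)M\le\eps(1+\eps)M$, which proves (G2).

Algorithm~\ref{alg:par} therefore performs a greedy run, which is all that the proofs of the ratios in Theorems~\ref{thm:main} and~\ref{thm:trade} use. It has polylogarithmically many iterations. The number $\beta$ of Lemma~\ref{lem:scale} is found by testing all $n\tau$ candidates in parallel. Shortest paths with positive weights, minimum spanning forests and the required rational arithmetic are all in NC. Finally, for $q=O(\log n)$, the dynamic program of Lemma~\ref{lem:dp} has polynomial size and runs in $q$ parallel rounds, one for each set size. \qed
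\end{proof}

\section{Conclusions and future work}
We showed that \textsc{Priority NWST} can be approximated within $\ln|T|+14$ using $O(m\log^5n)$ arithmetic operations and weight lookups, for any number of priorities. The same ratio is attainable in NC, and a small polynomial overhead in time gives $\ln|T|-\ln\ln|T|+O(1)$.

Our parallel algorithm uses far more work than the sequential one, and we do not know whether near-linear work and polylogarithmic depth can be achieved together. It would also be interesting to find the best constant in Lemma~\ref{lem:loss}, and to obtain a near-linear running time for the priority Steiner forest problem of~\cite{GH}.

\begin{thebibliography}{99}
\bibitem{BHL} Bateni, M., Hajiaghayi, M., Liaghat, V.: Improved approximation algorithms for (budgeted) node-weighted Steiner problems. In: ICALP (2013). arXiv:1304.7530

\bibitem{BRS} Berger, B., Rompel, J., Shor, P.W.: Efficient NC algorithms for set cover with applications to learning and geometry. J. Comput. Syst. Sci. \textbf{49}(3) (1994)

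\bibitem{BD} Borchers, A., Du, D.-Z.: The $k$-Steiner ratio in graphs. SIAM J. Comput. \textbf{26}(3) (1997)

\bibitem{CNS} Charikar, M., Naor, J., Schieber, B.: Resource optimization in QoS multicast routing of real-time multimedia. IEEE/ACM Trans. Netw. \textbf{12}(2) (2004)

\bibitem{CGNS} Chuzhoy, J., Gupta, A., Naor, J., Sinha, A.: On the approximability of some network design problems. ACM Trans. Algorithms \textbf{4}(2) (2008)

\bibitem{CKW} Cygan, M., Kowalik, {\L}., Wykurz, M.: Exponential-time approximation of weighted set cover. Inf. Process. Lett. \textbf{109}(16) (2009)

\bibitem{DEKKS} Darabi Sahneh, F., Efrat, A., Kobourov, S., Krieger, S., Spence, R.: Approximation algorithms for the vertex-weighted grade-of-service Steiner tree problem. arXiv:1811.11700 (2018)

\bibitem{DKS} Darabi Sahneh, F., Kobourov, S., Spence, R.: Approximation algorithms for priority Steiner tree problems. arXiv:2108.13544 (2021)

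\bibitem{DS} Dinur, I., Steurer, D.: Analytical approach to parallel repetition. In: STOC (2014)

\bibitem{DW} Dreyfus, S.E., Wagner, R.A.: The Steiner problem in graphs. Networks \textbf{1}(3) (1971)

\bibitem{GH} Gholami, I., Hajiaghayi, M.: Nonuniform buy-at-bulk network design: tight approximation and LP integrality gap. arXiv:2611.06894 (2026)

\bibitem{GKa} G\'orkiewicz, A., Karczmarz, A.: On incremental approximate shortest paths in directed graphs. arXiv:2502.10348 (2025)

\bibitem{GK} Guha, S., Khuller, S.: Improved methods for approximating node weighted Steiner trees and connected dominating sets. Inf. Comput. \textbf{150}(1), 57--74 (1999)

\bibitem{KR} Klein, P., Ravi, R.: A nearly best-possible approximation algorithm for node-weighted Steiner trees. J. Algorithms \textbf{19}(1), 104--115 (1995)

\bibitem{KLLY} Koutsoutis, J., Lerner, J., Levin, R., Yu, J.: Stochastic gradient meets randomized rounding: new algorithms for node-weighted Steiner problems. arXiv:2608.06807 (2026)

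\bibitem{Luby} Luby, M.: A simple parallel algorithm for the maximal independent set problem. SIAM J. Comput. \textbf{15}(4) (1986)

\bibitem{MMNNS} McCauley, S., Moseley, B., Niaparast, A., Niaparast, H., Singh, S.: Incremental approximate single-source shortest paths with predictions. arXiv:2502.08125 (2025)

\bibitem{NPS} Naor, J., Panigrahi, D., Singh, M.: Online node-weighted Steiner tree and related problems. In: FOCS (2011)

\bibitem{Slavik} Slav\'{\i}k, P.: A tight analysis of the greedy algorithm for set cover. J. Algorithms \textbf{25}(2) (1997)

\bibitem{Zel} Zelikovsky, A.: An 11/6-approximation algorithm for the network Steiner problem. Algorithmica \textbf{9} (1993)
\end{thebibliography}

\end{document}
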